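\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\SiLU}{\operatorname{SiLU}}

\title{{\Large\bfseries Gating Has a Curvature Budget:\\ A Quadratic Width Law for Attention}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiplicative gate can turn a flat attention representation into a curved one. We ask how much curvature it can produce. We measure the total absolute Fisher--Rao curvature of the representation of a two-dimensional slice of inputs, which depends on neither coordinates nor output scale. For a fixed number of tokens, ungated softmax attention has bounded total curvature at every width. For gated attention of width $D$, the maximum over all real weights is $D^{2+o(1)}$, and random gates at high gain attain this exponent. A pointwise SiLU with random weights stays bounded. The upper bound comes from a general theorem: the Gauss map of a surface whose $D$ coordinates belong to a fixed o-minimal family of analytic functions has area $O(D^{2+\varepsilon})$. As consequences, a single block needs exponential width to reproduce the geometry of a narrow deep stack, and the known bound on the expected number of zeros of two random $t$-term bivariate fewnomials with arbitrary variances improves from order $t^4$ to the sharp exponent $t^{2+o(1)}$.
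\end{abstract}

\section{Introduction}

Gated attention multiplies each coordinate of the attention output by a sigmoid of a learned linear function \cite{qiu}. Bathula and Joshi \cite{bj} examine this operation through the Fisher--Rao geometry of a Gaussian decoder. They prove that an affine output is flat, that a gate can bend it into a patch of the unit sphere, and that in an aligned regime the Gaussian curvature at one point grows like $L^2$ with the depth $L$. Their experiments compare gates with a pointwise SiLU using a finite-difference proxy. Related work studies the curvature of feature maps in random and trained networks \cite{poole,zv}.

These results leave open how much curvature a gate provides. The value of the curvature $K$ at a point cannot answer this, since multiplying the output by $c$ divides $K$ by $c^2$. We use the total absolute curvature $\int|K|\,dA$, which is invariant under rescaling and reparameterization. It plays the role for smooth representations that the number of linear regions plays for ReLU networks \cite{montufar}.

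The difficulty is to bound this integral uniformly in the weights. Sigmoid tails let different coordinates dominate the metric at exponentially separated scales, and the metric may come arbitrarily close to degenerating. Khovanskii's theory \cite{khov} gives weight-independent bounds on related quantities \cite{bs,ghar}, but they have the form $2^{O(D^2)}$. Lezeau and Lotz \cite{ll} obtain bounds polynomial in the width for the Gauss map of the decision boundary of a shallow sigmoid network. They require rational first-layer weights, and their bounds grow with the integer coordinates of those weights. For real exponents, polynomial bounds are known on average for random exponential sums \cite{betc,ett}. With two variables, $t$ terms and arbitrary variances, the bound of \cite{ett} has order $t^4$.

We determine the exponent of growth, with the following contributions:
\begin{itemize}
\item We prove that the largest total curvature of a gated attention block of width $D$ is $D^{2+o(1)}$, whereas that of an ungated block is bounded independently of $D$.
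\item We derive the upper bound from an area estimate for Gauss maps. It also covers residual connections, normalization, non-isotropic decoders and random readouts.
\item We show that random gates attain the exponent at high gain. A pointwise nonlinearity has bounded total curvature whenever it collapses no direction.
\item We show that the $L^2$ amplification of \cite{bj} concentrates a bounded amount of curvature, while composition through the gates increases the total exponentially.
\end{itemize}

\paragraph{Relation to earlier techniques.}
The upper bound uses the near-quadratic complexity of bivariate envelopes and their overlays \cite{hs,ass}, random sampling \cite{cs} and hierarchical cuttings \cite{chazelle}. The envelope bounds were published for algebraic functions, so we include their proofs in the form we need. Basu \cite{basu} carried other arrangement bounds over to o-minimal families. The new step is to combine the cuttings with pivoting on the rows of the Jacobian, so that on each cell the whole layer behaves like a bounded number of its coordinates.

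\section{Preliminaries}

\subsection{Notations}

\paragraph{Linear algebra.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $\kappa(M)$ for the ratio of the extreme singular values of an injective matrix $M$. The logistic function is $\sigma$, and $\SiLU(t)=t\sigma(t)$. The oscillation $\osc_S f$ is $\sup_S f-\inf_S f$.

\paragraph{Total curvature.}
Let $\mu:\R^2\to\R^D$ be smooth, with Jacobian $J_\mu$. The Fisher--Rao metric of the family $\mathcal N(\mu(\phi),I_D)$ is $g=J_\mu^\top J_\mu$. With $K$ its Gaussian curvature, define
\[
\tau(\mu)=\int_{\{\det g>0\}}|K|\sqrt{\det g}\;d\phi .
\]
We write $\tau_\Omega$ for the same integral restricted to an open set $\Omega$.

\paragraph{Gauss maps.}
Let $V(\phi)$ be a smooth $D\times\rho$ matrix. Where $V$ has rank $\rho$, let $\Pi_V$ be the orthogonal projector onto its column space, and for $u\in\R^2$ put
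\[
A_V(u)=(I-\Pi_V)\,(\partial_uV)\,(V^\top V)^{-1/2}.
\]
Then $\|\partial_u\Pi_V\|=\sqrt2\,\|A_V(u)\|$. The area of the Gauss map $\phi\mapsto\operatorname{col}V(\phi)$, counted with multiplicity, is
\[
\cA(V)=\int_{\{\operatorname{rank}V=\rho\}}|A_V(e_1)\wedge A_V(e_2)|\,d\phi .
\]
The integrand is the area of a parallelogram in the Frobenius inner product. We write $\cA_S(V)$ for the integral restricted to $S$.

\paragraph{Tame families.}
A family of real analytic functions $f(\cdot\,;\theta):\R^2\to\R$, with $\theta\in\R^p$, is \emph{tame} if $f$ is definable, jointly in $\phi$ and $\theta$, in a fixed o-minimal expansion of the real field. By Wilkie's theorem \cite{wilkie}, this includes analytic families given by a fixed formula in arithmetic operations and $\exp$. Tameness is preserved by finite unions, by partial derivatives, and by forming polynomials of fixed degree, with arbitrary real coefficients, in a fixed number of members.

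We use one property, \emph{uniform finiteness} \cite[Ch.~3]{vdd}: in a definable family of sets, the number of connected components is bounded. In particular, a fixed number of equations between tame functions has a bounded number of isolated solutions.

\subsection{Problem Setup and Formulation}

\paragraph{Attention architecture.}
Consider one head acting on $n$ tokens, and let the input sequence $X(\phi)$ depend affinely on $\phi\in\R^2$. The output at a fixed position is
\[
Y(\phi)=\sum_{i=1}^n\alpha_i(\phi)\,U_i(\phi)\in\R^D .
\]
The values $U_i$ are affine in $\phi$, and $\alpha$ is the softmax of $n$ quadratic polynomials. Thus each coordinate of $Y$ lies in
\[
\mathcal E=\operatorname{span}\{\alpha_i,\ \alpha_i\phi_1,\ \alpha_i\phi_2:\ 1\le i\le n\}.
\]
This space contains the affine functions, because $\sum_i\alpha_i=1$. An \emph{ungated block} is a map whose coordinates all lie in $\mathcal E$. The case $n=1$ is the affine model $Y=a+B\phi$ of \cite{bj}.

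\paragraph{Gated attention.}
A \emph{gated block} of width $D$ is a map
\begin{equation}\label{eq:block}
\mu_k=x_k+y_k\,\sigma(z_k),\qquad x_k,y_k,z_k\in\mathcal E,\qquad k=1,\dots,D .
\end{equation}
This includes gates that read the input token or the attention output, with or without a residual connection. It also includes the gate $Y\odot(1-\gamma+\gamma\sigma(WY))$ of strength $\gamma$ used in the experiments of \cite{bj}. The functions \eqref{eq:block} form a tame family that depends only on $n$.

The witnesses in \cite{bj} allow an arbitrary smooth gating input. Such an input can reproduce any bounded surface, so a finite budget exists only once the gate is computed by the architecture, as in \eqref{eq:block}.

\paragraph{Problem formulation.}
Let $\tau_n(D)$ be the supremum of $\tau(\mu)$ over gated blocks of width $D$ on $n$ tokens. An affine substitution shows that the supremum is unchanged if we integrate only over a given nonempty open set. We ask:
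\begin{itemize}
\item How fast does $\tau_n(D)$ grow with $D$?
\item Can softmax attention or a pointwise nonlinearity match this growth?
\item Does depth add curvature, or only concentrate it?
\end{itemize}

\section{Main Results}

All proofs appear in the appendix. We begin with the ungated baseline. A slice through the inputs of a softmax head need not be flat, but additional width does not help it.

\begin{theorem}[Bounded curvature of ungated attention]\label{thm:ungated}
There is a constant $C_n$ such that every ungated block on $n$ tokens, of any width, satisfies $\tau(\mu)\le C_n$.
\end{theorem}

A gate removes this bound and replaces it with a quadratic one.

\begin{theorem}[Quadratic width law for gated attention]\label{thm:main}
For every $n$ and $\varepsilon>0$ there is a constant $C_{n,\varepsilon}$ such that
\[
\Bigl(\frac\pi2-o(1)\Bigr)D^2\ \le\ \tau_n(D)\ \le\ C_{n,\varepsilon}\,D^{2+\varepsilon},
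\]
where $o(1)$ refers to $D\to\infty$.
\end{theorem}

\paragraph{From gates to tame coordinates.}
The upper bound assumes nothing about the size or arithmetic of the weights, or about the conditioning of the metric. It follows from $\tau(\mu)\le\cA(J_\mu)$ and the next result.

\begin{theorem}[Area of a tame Gauss map]\label{thm:area}
Let $\mathcal F$ be a tame family, $\rho\ge1$ an integer and $\varepsilon>0$. There is a constant $C=C(\mathcal F,\rho,\varepsilon)$ such that, for every $D$ and every $D\times\rho$ matrix $V$ with entries in $\mathcal F$,
\[
\cA(V)\le C\,D^{2+\varepsilon}.
\]
\end{theorem}

\paragraph{Interpretation.}
We cover the plane, up to a set carrying arbitrarily little of the integral, by $O(D^{2+\varepsilon})$ cells. On each cell, every row of $V$ is a combination of a bounded number of pivot rows. The coefficients of all these combinations together oscillate by at most $1/2$. Such a cell contributes bounded area, however large $D$ is.

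\begin{corollary}[Covariances, projections and normalization]\label{cor:robust}
Let $\mu$ be a gated block of width $D$. The following hold with $C=C(n,\varepsilon)$.
\begin{enumerate}
\item[(i)] For every diagonal decoder covariance $\Sigma\succ0$, we have $\tau(\Sigma^{-1/2}\mu)\le CD^{2+\varepsilon}$.
\item[(ii)] For every injective matrix $M$, we have $\tau(M\mu)\le C\kappa(M)^2D^{2+\varepsilon}$. This covers full covariances and output projections applied after the gate.
\item[(iii)] On the set where $\mu\neq0$, we have $\tau(\mu/\|\mu\|)\le CD^{2+\varepsilon}$. The same holds if the mean of the coordinates is subtracted before normalizing.
\end{enumerate}
\end{corollary}

\begin{corollary}[Random readouts and random fewnomials]\label{cor:random}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\mu$ be a gated block and $\xi\sim\mathcal N(0,I_D)$. Let $N_\xi$ count the critical points of $\xi^\top\mu$ at which $\det g>0$. Then
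\[
\tau(\mu)/2\pi\le\E N_\xi\le C_{n,\varepsilon}D^{2+\varepsilon}.
\]
\item[(ii)] Let $f_1,f_2$ be polynomials in two variables, each with $t$ prescribed monomials, real exponents being allowed. Suppose all coefficients are independent centered Gaussians with arbitrary positive variances. The expected number of positive common zeros is at most $C_\varepsilon t^{2+\varepsilon}$, and it can be of order $t^2$.
\end{enumerate}
\end{corollary}

\begin{remark}[Decision regions and earlier bounds]
Where $\mu$ is an immersion, every bounded decision region of $\xi^\top\mu-b$ contains a local extremum. Part (i) therefore bounds the expected number of such regions, even if $b$ is chosen after $\xi$. The bounds of \cite{ll} hold for every readout but restrict the first-layer weights, whereas ours holds for all real weights and averages over the readout. Part (ii) improves the bound $t^2(t-1)^2/16$ of \cite[Theorem~1.1]{ett} for large $t$.
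\end{remark}

\paragraph{From the budget to typical gates.}
The lower bound in Theorem~\ref{thm:main} needs no special arrangement of the weights.

\begin{theorem}[Random gates attain the exponent]\label{thm:lower}
Fix $0<\gamma\le1$. Let $Y=a+B\phi$ and $Z=a'+B'\phi$ take values in $\R^D$ and have independent standard Gaussian coefficients. Put
\[
\mu^\beta=Y\odot\bigl(1-\gamma+\gamma\,\sigma(\beta Z)\bigr).
\]
Then, as $D\to\infty$,
\[
\liminf_{\beta\to\infty}\E\,\tau(\mu^\beta)\ \ge\ \Bigl(\frac\pi2-o(1)\Bigr)D^2 .
\]
\end{theorem}

The curvature sits near the $\binom D2$ points where two gates switch together. For $D\ge3$ the matrix $[a\ B]$ has rank three almost surely, so $\beta Z=WY$ for some $W$. The theorem thus concerns the gate used in the experiments of \cite{bj}.

\paragraph{From gates to pointwise nonlinearities.}
The ablation in \cite{bj} replaces $Y\odot\sigma(WY)$ by $\SiLU(Y)$, which is the case $W=I$. Total curvature separates the two.

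\begin{theorem}[Bounded curvature of pointwise nonlinearities]\label{thm:pointwise}
Let $Y=a+B\phi$ with $\operatorname{rank}B=2$. Let $\mu_k=\varphi_k(Y_k)$, where the $\varphi_k$ are smooth and satisfy $|\varphi_k'|\le M$ and $\int_\R|\varphi_k''|\le v$. If $g\succeq\ell^2B^\top B$ on $\Omega$ for some $\ell>0$, then at every width
\[
\tau_\Omega(\mu)\le\sqrt2\,M^2v^2/\ell^4 .
\]
In particular, $\tau(\mu)$ is bounded by an absolute constant in each of the following cases.
\begin{enumerate}
\item[(i)] $\mu=Y\odot(1-\gamma+\gamma\sigma(WY))$, with $0\le\gamma\le0.9$ and $W$ any diagonal matrix.
\item[(ii)] $\mu=\SiLU(\beta Y)$, with $Y$ as in Theorem~\ref{thm:lower}. Here the bound holds for all $\beta>0$ at once, with probability tending to one as $D\to\infty$.
\end{enumerate}
\end{theorem}

At gate strength $1/2$, for example, the budget is $O(1)$ when $W$ is diagonal and $D^{2+o(1)}$ when $W$ is unrestricted.

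\subsection*{Total curvature under composition}

The depth results of \cite{bj} concern stacks whose layers add a function of the input coordinates $(u,v)$ to the residual stream. We compare two such regimes with a third, in which each gate reads the output of the previous layer.

\begin{theorem}[Three regimes of depth]\label{thm:depth}
\leavevmode
\begin{enumerate}
\item[(i)] (\textbf{Aligned layers}) If $\psi$ belongs to a tame family, the normal form $(u,v,A_L\psi(u,v))$ of \cite[Theorem~3.13]{bj} has total curvature bounded independently of $A_L$, and hence of $L$.
\item[(ii)] (\textbf{Separate channels}) Over all affine $y_\ell,z_\ell$, the supremum of the total curvature of $(u,v,y_1\sigma(z_1),\dots,y_L\sigma(z_L))$ is $L^{2+o(1)}$.
\item[(iii)] (\textbf{Composed gates}) There is an absolute constant $c>0$ with the following property. For each $L$, some stack of $L$ layers $h\mapsto h+(hW_V)\odot\sigma(hW_\theta)$ of width six embeds an affine input square $\Omega$ with $\tau_\Omega\ge c\,4^L$. Suppose its metric is a $C^2_{\mathrm{loc}}$ limit of metrics of gated blocks of width $D$ on $n$ tokens, each pulled back by some smooth embedding $\Omega\to\R^2$. Then
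\[
D\ge c_{n,\varepsilon}\,2^{(1-\varepsilon)L}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
Alignment raises the curvature at one point like $L^2$ while the total stays bounded. Quadratic growth of the total occurs in the opposite regime, where the layers write to different coordinates. The construction in (iii) is the folding argument of \cite{montufar}. It becomes an exponential separation because Theorem~\ref{thm:main} is polynomial in the width.

\section{Conclusion}

For a fixed number of tokens, gating changes the total curvature available to an attention block from bounded to quadratic in the width, up to a factor $D^{o(1)}$. We have not removed that factor. The results concern two-dimensional input slices, and the constants are not explicit. Theorem~\ref{thm:pointwise} does not settle the worst case for a plain SiLU layer whose metric nearly degenerates. The results describe what the architecture can express, and we have not measured total curvature in trained models.

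\appendix
\section{Appendix}
\subsection{Proofs of Main Results}

Constants denoted by $C$ may change from line to line. They never depend on $D$ or on the parameters of the individual functions.

\subsubsection*{A.1.1 Area estimates and proof of Theorem~\ref{thm:ungated}}

Part (b) of the next lemma is a Gaussian form of the classical link between curvature and critical points of height functions \cite{cl}.

\begin{lemma}[Basic estimates]\label{lem:basic}
The following hold on the set where $V$ has full column rank.
\begin{enumerate}
\item[(a)] If $V=MV_0$ with $M(\phi)$ smooth and invertible, then
\[
\|A_V(u)\|\le\|M^{-1}\|_\op\bigl(\|\partial_uM\|+\|M\|_\op\|A_{V_0}(u)\|\bigr).
\]
Hence $\cA(MV_0)\le\kappa(M)^2\cA(V_0)$ for every constant injective $M$.
\item[(b)] Let $\rho=2$ and $\xi\sim\mathcal N(0,I_D)$, and let $N_\xi$ count the zeros of $V^\top\xi$. Then $2\pi\E N_\xi\le\cA(V)$. If $V=J_\mu$, then also $\tau(\mu)\le2\pi\E N_\xi$.
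\item[(c)] Let $\omega_1,\omega_2,\dots$ be finitely many quotients of members of a tame family, with denominators nonzero on a Borel set $S$. If $\|A_V(u)\|\le\sum_i|\partial_u\omega_i|$ on $S$ for all $u$, then
\[
\cA_S(V)\le C\Bigl(\sum_i\osc_S\omega_i\Bigr)^2,
\]
where $C$ depends only on the family.
\item[(d)] Let $V=\Lambda_0V_*$, where $V_*$ has $p$ rows and tame entries and $\Lambda_0$ is any constant matrix. Then the hypothesis of (c) holds with $p^2$ quotients taking values in $[-1,1]$, from a family independent of $\Lambda_0$. In particular, $\cA(V)$ is bounded independently of $\Lambda_0$ and of its number of rows.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $(I-\Pi_V)MV_0=0$,
\[
(I-\Pi_V)\partial_uV=(I-\Pi_V)\bigl[(\partial_uM)V_0+M(I-\Pi_{V_0})\partial_uV_0\bigr].
\]
Multiply on the right by $(V^\top V)^{-1/2}$ and use
\[
\|(V_0^\top V_0)^{1/2}(V^\top V)^{-1/2}\|_\op=\|V_0(V^\top V)^{-1/2}\|_\op\le\|M^{-1}\|_\op .
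\]
This proves the inequality. An injective matrix is an isometry composed with an invertible matrix of the same condition number, which gives the second claim.

(b) Put $O=V(V^\top V)^{-1/2}$ and $A_i=A_V(e_i)=(I-\Pi_V)\partial_iO$. The field $O^\top\xi$ has the same zeros as $V^\top\xi$ and is standard Gaussian at each point. Its zeros are almost surely nondegenerate, by Sard's theorem applied to the projection of the manifold $\{(\phi,\xi):V^\top\xi=0\}$ to $\xi$. The Kac--Rice formula \cite[Theorem~6.2]{aw} gives
\[
2\pi\,\E N_\xi=\int\E\bigl|\det(A_1^\top\xi,\ A_2^\top\xi)\bigr|\,d\phi .
\]
The determinant is bilinear and alternating in $(A_1,A_2)$, so to bound it we may assume that $A_1$ and $A_2$ are orthogonal. Hadamard's inequality and Cauchy--Schwarz then bound the integrand by $\|A_1\|\|A_2\|=|A_1\wedge A_2|$.

If $V=J_\mu$, choose linear coordinates in which $g=I$ at the given point. The columns of $A_i$ are then the normal components $N_{i1},N_{i2}$ of the second derivatives of $\mu$. The expected determinant is $\langle N_{11},N_{22}\rangle-\|N_{12}\|^2$, which equals $K$ by the Gauss equation.

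(c) The ellipse with support function $\|A_V(u)\|$ has area $\pi|A_1\wedge A_2|$. By hypothesis it lies in the Minkowski sum of the segments $[-d\omega_i,d\omega_i]$, whose area is $4\sum_{i<j}|d\omega_i\wedge d\omega_j|$. By uniform finiteness, each fiber of $(\omega_i,\omega_j)$ has at most $C$ regular points. The area formula therefore gives
\[
\int_S|d\omega_i\wedge d\omega_j|\le C\,\osc_S\omega_i\,\osc_S\omega_j .
\]
Sum over $i<j$.

(d) Let $R=(\Lambda_0^\top\Lambda_0)^{1/2}$, a $p\times p$ matrix. By polar decomposition, $V$ is an isometric image of $RV_*$. Thus $\|A_V(u)\|=\|A_{RV_*}(u)\|\le\|\partial_u\Pi_{RV_*}\|$. Take the $\omega_i$ to be the entries of $\Pi_{RV_*}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ungated}]
An ungated block is a constant matrix applied to the $3n$ tame functions that span $\mathcal E$. Apply parts (b) and (d) of Lemma~\ref{lem:basic} to its Jacobian.
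\end{proof}

\subsubsection*{A.1.2 A cutting lemma}

\begin{lemma}[Simultaneous cutting]\label{lem:cut}
Fix a tame family $\mathcal F$, an integer $q$ and $\delta>0$. Let $F_1,\dots,F_q,H$ be lists of members of $\mathcal F$ with at most $N$ entries in total, where $N\ge2$. Let $S\subset\R^2$ be compact, $\eta>0$ and $r\ge2$. Then $S$ is covered by at most $C(r\log N)^{2+\delta}$ closed sets $\Delta$, where $C=C(\mathcal F,q,\delta)$, such that for each $\Delta$:
\begin{enumerate}
\item[(i)] every nonempty $F_i$ has an entry $a$ such that all but at most $|F_i|/r$ of its entries $f$ satisfy $f\le a+\eta$ throughout $\Delta$;
\item[(ii)] all but at most $|H|/r$ entries $h$ of $H$ satisfy either $h\le\eta$ throughout $\Delta$ or $h\ge-\eta$ throughout $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\delta\le1$. We obtain the exponent $2+3\delta$, which suffices since $\delta$ is arbitrary. Step 2 follows \cite{hs}. Step 3 proves the overlay bound of \cite{ass} by the grouping argument of \cite{hp}.

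\medskip\noindent\textbf{Step 1: General position.}
Add to each entry its own generic constant of size less than $\eta/2$. It suffices to prove the lemma for the perturbed entries with $\eta=0$. The \emph{curves} are the sets $\{f=f'\}$, for distinct entries of the same $F_i$, and the sets $\{h=0\}$. By Sard's theorem, the curves are smooth and any two meet transversally. No point lies on more than two curves, except that a point where three entries of one list agree lies on exactly three.

Rotate the axes generically, so that vertical tangencies are isolated and avoid the intersection points. By uniform finiteness there is a constant $s$ such that each curve has at most $s$ vertical tangencies and any two curves meet at most $s$ times. Choose an axis-parallel square $Q$ whose sides are transversal to the curves and whose interior contains $S$ and all these points. Within $Q$, each curve splits into a bounded number of \emph{arcs}, each a graph over a horizontal interval.

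For a sublist $F$ of some $F_i$, a \emph{vertex} is a point where three entries attain $\max F$. An \emph{edge} is a maximal subarc of an arc of some $\{f=f'\}$ on which $f=f'=\max F$. Every endpoint of an edge is a vertex or an endpoint of an arc.

\medskip\noindent\textbf{Step 2: A sublist with $m$ entries has $O(m^{2+\delta})$ vertices and edges.}
The \emph{index} of a vertex is the number of points strictly to its right at which the same three entries agree. It is less than $s$. Let $\nu_j$ be the maximum, over nonempty sublists $F$, of the number of vertices of index at most $j$ divided by $|F|^{2+\delta}$. Put $\nu=\nu_{s-1}$ and $\nu_{-1}=0$. These numbers are finite, and we must bound $\nu$ by a constant.

Fix an integer $k\ge2$ and a sublist $F$ with $m$ entries. If $m\le k$, there are at most $sk^3$ vertices. Otherwise, let $R$ contain each entry of $F$ independently with probability $1/k$. Then $\E|R|^{2+\delta}\le5(m/k)^{2+\delta}$.

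Let $p$ be a vertex of $F$ of index at most $j$. The three edges at $p$ leave along the outer normals of the triangle formed by the three gradients. None of these directions is vertical, so one points to the left. Name the entries $a,b,c$ so that this edge lies on $\{a=b\}$. Just to the right of $p$ on the same arc, we have $c>a=b$. Follow the arc until $a=b=\max F$ again. At most one vertex per arc has no such return, which accounts for $Cm^2$ vertices.

For each remaining vertex, let $\zeta$ be the open subarc traversed. These subarcs are disjoint on each curve, so any point lies in the closure of at most six of them. Let $\mathcal W$ be the set of entries that exceed $a$ somewhere on $\zeta$.

Suppose $|\mathcal W|\ge k$. With probability at least $k^{-2}/2$, the sample $R$ contains $a$, $b$ and a member of $\mathcal W$. In that event $\overline\zeta$ contains a vertex of $R$, namely the left end of the part of $\zeta$ on which $\max R>a$. Taking expectations, there are at most $Ck^2\nu(m/k)^{2+\delta}$ such vertices $p$.

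Suppose $|\mathcal W|<k$. Since $c\le a$ at the right end of $\zeta$, there is a point $p'\in\overline\zeta$ to the right of $p$ where $a=b=c$. With probability at least $k^{-3}/4$, the sample contains $a,b,c$ and no other member of $\mathcal W$. In that event $p'$ is a vertex of $R$ of index at most $j-1$. There are thus at most $Ck^3\nu_{j-1}(m/k)^{2+\delta}$ such vertices $p$.

Together these estimates give, for every $k\ge2$ and with $C$ independent of $k$,
\[
\nu_j\le Ck^3+Ck^{-\delta}\nu+Ck\,\nu_{j-1}.
\]
By induction on $j$, for every $\theta>0$ there is a constant $C_{j,\theta}$ with $\nu_j\le C_{j,\theta}+\theta\nu$. Indeed, first choose $k$ with $Ck^{-\delta}\le\theta/2$, and then use the inductive hypothesis with $\theta/(2Ck)$. Taking $j=s-1$ and $\theta=1/2$ bounds $\nu$.

\medskip\noindent\textbf{Step 3: Crossings between two lists.}
We use the Davenport--Schinzel bound \cite{sa}. If $m$ continuous functions on an interval agree pairwise at most $s$ times, their maximum has at most $C_{s,\delta}\,m^{1+\delta}$ breakpoints.

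Let $F,F'$ be sublists of two different lists, each with at most $m$ entries, and let $X(F,F')$ count the crossings between their edges. On an edge $e$ of $F$, the crossings are the breakpoints of $\max F'$. Split $F'$ into $k$ groups $F'_1,\dots,F'_k$, and let $b$ be the total number of breakpoints on $e$ of the $k$ group maxima. Cut $e$ into at most $b/k+1$ pieces, each containing at most $k$ of these breakpoints. On each piece, at most $2k$ entries attain a group maximum. Hence $\max F'$ has at most $Ck^{1+\delta}(b/k+1)$ breakpoints on $e$. Summing over $e$ and using Step 2,
\[
X(F,F')\le Ck^\delta\sum_{i=1}^kX(F,F_i')+Ck^{1+\delta}m^{2+\delta}.
\]
Apply this estimate again to each term, now splitting $F$. For $m$ a power of $k$, the largest possible value $X(m)$ satisfies
\[
X(m)\le Ck^{2+2\delta}X(m/k)+C_km^{2+\delta},\qquad X(1)=0 .
\]
Fixing $k$ with $C\le k^\delta$ gives $X(m)=O(m^{2+3\delta})$.

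\medskip\noindent\textbf{Step 4: Sampling.}
Draw $m=\lceil C_1r\log N\rceil$ entries uniformly, with replacement, from each nonempty list. Consider the edges of the samples of the $F_i$ together with the arcs of the sampled entries of $H$. They have $O(m^{2+3\delta})$ endpoints and crossings in total. This follows from Steps 2 and 3, and from the Davenport--Schinzel bound along each sampled arc of $H$.

From each such point, draw a vertical segment up and down to the next edge, arc or side of $Q$. This produces $O(m^{2+3\delta})$ connected open trapezoids whose closures cover $Q$. On each trapezoid, the sample of each $F_i$ has a single largest entry $a$, and no sampled $h$ vanishes.

A trapezoid is determined by two arcs or sides and by the abscissae of two corners, endpoints or intersection points of the full collection of arcs. There are therefore only $N^{O(1)}$ candidates. Fix a candidate and an entry $a$ of $F_i$. If more than $|F_i|/r$ entries exceed $a$ somewhere in the candidate, the sample misses all of them with probability at most $e^{-m/r}$. The same holds if more than $|H|/r$ entries of $H$ vanish somewhere in it. For $C_1$ large, a union bound gives a sample for which none of these misses occurs. The closures of its trapezoids satisfy (i) and (ii).
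\end{proof}

\subsubsection*{A.1.3 Proof of Theorem~\ref{thm:area}}

\begin{proof}
By Lemma~\ref{lem:basic}(d), we may assume that $D$ exceeds any given constant. Write $v_1,\dots,v_D$ for the rows of $V$. For a tuple $\ba=(a_1,\dots,a_j)$ of at most $\rho$ distinct indices, let
\[
\Gamma_\ba=|v_{a_1}\wedge\dots\wedge v_{a_j}|^2
\]
be the Gram determinant. These functions form a tame family.

\medskip\noindent\textbf{Step 1: Reduction to a compact set.}
Adding a small generic constant matrix to $V$ makes every $\Gamma_\ba$ nonzero at the origin and preserves tameness. By Fatou's lemma, it suffices to treat such $V$. The $\Gamma_\ba$ are analytic, so their zero sets have measure zero. It is therefore enough to bound $\cA_{S_0}(V)$, where $S_0$ is a compact set on which every $\Gamma_\ba\ge\eta_0>0$, by a quantity independent of $S_0$ and $\eta_0$.

Fix an integer $k$ and $\delta>0$, and set
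\[
r=D^{1/k},\qquad T=k+\rho+1,\qquad \lambda=\frac1{8\rho D},\qquad\eta=\lambda\eta_0 .
\]

\medskip\noindent\textbf{Step 2: Pivoting.}
We refine $S_0$ in $T$ rounds. Each current cell $S$ carries the following data:
\begin{itemize}
\item a set of \emph{pivot} rows and a set of \emph{finished} rows;
\item a partition of the other rows into lists $I_\ba$, indexed by tuples of fewer than $\rho$ pivots;
\item a list $H$ of test functions.
\end{itemize}
Initially every row lies in $I_\emptyset$, and $H$ is empty.

In one round, apply Lemma~\ref{lem:cut} on $S$ to $H$ and to the lists $(\Gamma_{(\ba,l)})_{l\in I_\ba}$. On each nonempty new cell $S\cap\Delta$, first delete from $H$ the tests that satisfy (ii). Then update each nonempty $I_\ba$ as follows. The row $a$ supplied by (i) becomes a pivot. The exceptional rows stay in $I_\ba$. Every other row $l$ satisfies
\[
\Gamma_{(\ba,l)}\le\Gamma_{(\ba,a)}+\eta\le2\Gamma_{(\ba,a)}
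\]
on the new cell, and is assigned the tuple $(\ba,a)$. If this tuple has length less than $\rho$, the row moves to the new list $I_{(\ba,a)}$. Otherwise the row is finished.

A finished row $l$ with tuple $\ba=(a_1,\dots,a_\rho)$ has a unique expansion
\[
v_l=\sum_{i=1}^\rho c_{li}\,v_{a_i}.
\]
We claim that $|c_{li}|\le3^\rho$ on the cell. Let $d_i$ be the distance from $v_{a_i}$ to the span of $v_{a_1},\dots,v_{a_{i-1}}$. The row $l$ and the pivots $a_{i'}$ with $i'>i$ all passed the comparison with $a_i$. Their distances to that span are therefore at most $2d_i$. Taking components along the $i$th Gram--Schmidt direction gives $|c_{li}|\le2(1+\sum_{i'>i}|c_{li'}|)$, and the claim follows by downward induction on $i$.

When $l$ is finished, add to $H$ the tests
\[
\Gamma_\ba\,(c_{li}-b),\qquad 1\le i\le\rho,\quad b\in\lambda\mathbb Z\cap[-3^\rho,3^\rho].
\]
There are $O(D)$ of them. By Cramer's rule they are polynomials of bounded degree in the entries of $\rho+1$ rows, so they are tame. If such a test is later deleted, then $\Gamma_\ba\ge\eta_0$ implies
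\begin{equation}\label{eq:test}
c_{li}\le b+\lambda\ \text{ throughout the cell},\quad\text{or}\quad c_{li}\ge b-\lambda\ \text{ throughout the cell}.
\end{equation}

\medskip\noindent\textbf{Step 3: Counting.}
After $t$ rounds, a cell has at most $2^t$ nonempty lists and at most $2^t$ pivots. By induction, $|I_\ba|\le Dr^{j-t}$ when $\ba$ has length $j$. So at most $2^tDr^{\rho-1-t}$ rows are finished in round $t+1$, and the number $h_t$ of tests after $t$ rounds satisfies
\[
h_{t+1}\le h_t/r+C\,2^tD^2r^{\rho-1-t}.
\]
Hence $h_t\le C_tD^2r^{\rho-t}$. After $T$ rounds every list is empty, since $Dr^{\rho-1-T}<1$. Moreover, $h_T\le C_TD/r\le D$ for large $D$.

Each application of Lemma~\ref{lem:cut} involves $O(D^2)$ functions and at most $2^T$ lists. The number of final cells is therefore at most
\[
\bigl(C(r\log D)^{2+\delta}\bigr)^T=C^T(\log D)^{(2+\delta)T}D^{(2+\delta)(1+(\rho+1)/k)}.
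\]
For $k$ large and $\delta$ small, this is $O(D^{2+\varepsilon})$.

\medskip\noindent\textbf{Step 4: Each final cell has bounded area.}
Fix a final cell $S$. By \eqref{eq:test}, each level $b\in\lambda\mathbb Z$ strictly between $\min_Sc_{li}+\lambda$ and $\max_Sc_{li}-\lambda$ still has its test in $H$. If $n_{li}$ tests of $c_{li}$ remain, it follows that $\osc_Sc_{li}\le\lambda(n_{li}+3)$. Therefore
\begin{equation}\label{eq:osc}
\sum_{l,i}\osc_Sc_{li}\le\lambda(D+3\rho D)\le\tfrac12 .
\end{equation}

Let $V_*$ consist of the $p\le2^T$ pivot rows. Near $S$ we have $V=\Lambda(\phi)V_*$, where $\Lambda$ is a $D\times p$ matrix. Its pivot rows form the identity, and its other nonzero entries are the $c_{li}$. Fix $\phi_0\in S$ and put $\Lambda_0=\Lambda(\phi_0)$. Because $\Lambda_0$ contains the identity, it has a left inverse $\Lambda_0^+$ with $\|\Lambda_0^+\|_\op\le1$. Define
\[
M=I+(\Lambda-\Lambda_0)\Lambda_0^+,\qquad V_0=\Lambda_0V_* .
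\]
Then $V=MV_0$, and \eqref{eq:osc} gives $\|M-I\|_\op\le1/2$ on $S$. Parts (a) and (d) of Lemma~\ref{lem:basic} yield
\[
\|A_V(u)\|\le2\sum_{l,i}|\partial_uc_{li}|+3\sum_{j=1}^{p^2}|\partial_u\omega_j|,\qquad|\omega_j|\le1 .
\]
By part (c) and \eqref{eq:osc}, $\cA_S(V)\le C(1+6p^2)^2$. This bound does not depend on $D$. Summing over the final cells proves the theorem.
\end{proof}

\subsubsection*{A.1.4 Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We first consider any map $\mu^\beta_k=x_k+y_k\sigma(\beta z_k)$ with $x_k,y_k,z_k$ affine.

\medskip\noindent\textbf{Step 1: The limit at a corner.}
Suppose that $z_i,z_j$ have independent gradients and vanish at $p$, that no other $z_k$ vanishes there, and that $y_i(p)y_j(p)\ne0$. A \emph{corner} at $p$ is a choice of signs $\varsigma_i,\varsigma_j\in\{\pm1\}$. Let $w,w'$ be the basis dual to $\varsigma_idz_i,\varsigma_jdz_j$. Let $\chi_k=1$ if $z_k>0$ near $p$ in the quadrant $\{\varsigma_iz_i>0,\ \varsigma_jz_j>0\}$, and let $\chi_k=0$ otherwise. Let $J$ be the matrix with rows $dx_k+\chi_k\,dy_k$. Call the corner \emph{regular} if $J$ has rank two after rows $i$ and $j$ are deleted.

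Introduce coordinates $(u,v)$ by
\[
\phi=p+\beta^{-1}\bigl((u+\log\beta)\,w+(v+\log\beta)\,w'\bigr).
\]
Then $\sigma(\beta z_i)=\chi_i-\varsigma_i\beta^{-1}e^{-u}(1+O(\beta^{-1}))$, and likewise for $j$. Every other gate converges to $\chi_k$ exponentially fast. Consequently, locally uniformly with all derivatives,
\[
\partial_u(\beta\mu^\beta)\to Jw+\varsigma_iy_i(p)e^{-u}e_i,\qquad
\partial_v(\beta\mu^\beta)\to Jw'+\varsigma_jy_j(p)e^{-v}e_j .
\]
At a regular corner, the limit is an immersed translation surface. After each coordinate is reparameterized by arclength, its metric is $du^2+2\cos\vartheta\,du\,dv+dv^2$, where $\vartheta$ is the angle between the two tangent vectors. Hence $K\,dA=-\partial_u\partial_v\vartheta\,du\,dv$, and this formula is unchanged by those reparameterizations. The absolute value of its integral over $[-R,R]^2$ converges, as $R\to\infty$, to
\begin{equation}\label{eq:corner}
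\Bigl|\angle(Jw,Jw')-\angle(\pm e_i,Jw')-\angle(Jw,\pm e_j)+\frac\pi2\Bigr| ,
\end{equation}
where the signs are those of $\varsigma_iy_i(p)$ and $\varsigma_jy_j(p)$.

For fixed $R$ and large $\beta$, the regions belonging to distinct corners are disjoint. Total curvature is invariant under scaling. Thus $\liminf_\beta\tau(\mu^\beta)$ is at least the sum of \eqref{eq:corner} over the regular corners.

\medskip\noindent\textbf{Step 2: Averaging.}
Take $x_k=(1-\gamma)Y_k$, $y_k=\gamma Y_k$ and $z_k=Z_k$. Almost surely each pair $i<j$ gives four corners. Fix one and condition on $Z_i,Z_j$. The $k$th row of $J$ is $(1-\gamma+\gamma\chi_k)$ times the $k$th row of $B$. For $k\ne i,j$, the $\chi_k$ are independent fair bits, independent of $B$. By the law of large numbers,
\[
D^{-1}J^\top J\to\tfrac12\bigl(1+(1-\gamma)^2\bigr)I
\]
in probability, and the corner is regular with probability tending to one. The first angle in \eqref{eq:corner} converges to $\angle(w,w')$, which is uniform on $(0,\pi)$. The other two converge to $\pi/2$. By bounded convergence, the expected contribution of the corner tends to
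\[
\E\,|\angle(w,w')-\pi/2|=\pi/4 .
\]
There are $4\binom D2$ corners with identically distributed contributions. Fatou's lemma in $\beta$ completes the proof.
\end{proof}

\subsubsection*{A.1.5 Proofs of Theorem~\ref{thm:main} and Corollaries~\ref{cor:robust} and~\ref{cor:random}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The entries of $J_\mu$ lie in a tame family depending only on $n$. Lemma~\ref{lem:basic}(b) and Theorem~\ref{thm:area} give the upper bound. Since $\mathcal E$ contains the affine functions, Theorem~\ref{thm:lower} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Rescaling the coordinates preserves the form \eqref{eq:block}, which proves (i). Part (ii) follows from Theorem~\ref{thm:area} and parts (a) and (b) of Lemma~\ref{lem:basic}.

For (iii), put $V_1=[\mu\ J_\mu]$ and $V_2=[\mu]$. The map $\hat\mu=\mu/\|\mu\|$ is an immersion exactly where $V_1$ has rank three, and there
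\[
\Pi_{J_{\hat\mu}}=\Pi_{V_1}-\Pi_{V_2}.
\]
Let $V=\operatorname{diag}(V_1,V_2)$, a $2D\times4$ matrix with tame entries. Then $\|\partial_u\Pi_{J_{\hat\mu}}\|\le\sqrt2\,\|\partial_u\Pi_V\|$, so $\tau(\hat\mu)\le2\cA(V)$, and Theorem~\ref{thm:area} applies. For the centered version, append the all-ones column to both $V_1$ and $V_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Part (i) follows from Lemma~\ref{lem:basic}(b) and Theorem~\ref{thm:area}.

For (ii), take logarithms of the variables. Each monomial, multiplied by the standard deviation of its coefficient, becomes the exponential of an affine function. Let $V$ be the $2t\times2$ block-diagonal matrix whose two columns list these functions for $f_1$ and $f_2$. It has tame entries and rank two everywhere, and the system is $V^\top\xi=0$. The same two results give the upper bound.

For the lower bound, take $f_i=\sum_{k=1}^t\xi_{ik}\,e^{k\phi_i-Mk^2}$. As $M\to\infty$, the $k$th term dominates at $\phi_i=2Mk$. The expected number of zeros of $f_i$ in the variable $\phi_i$ is therefore at least $(t-1)/2-o(1)$. By independence, the system has at least $(t-1)^2/4-o(1)$ zeros in expectation.
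\end{proof}

\subsubsection*{A.1.6 Proof of Theorem~\ref{thm:pointwise}}

\begin{proof}
After a linear change of coordinates, assume $B^\top B=I$. Write $b_k$ for the rows of $B$ and $\Pi=\Pi_{J_\mu}$. The Hessian of $\mu_k$ is $\varphi_k''\,b_k\otimes b_k$, so the Gauss equation reads
\[
K\det g=\langle(I-\Pi)\mu_{11},\mu_{22}\rangle-\langle(I-\Pi)\mu_{12},\mu_{12}\rangle
=-\sum_{i<j}\Pi_{ij}\,\varphi_i''\varphi_j''\,|b_i\wedge b_j|^2 .
\]
On $\Omega$ we have $\sqrt{\det g}\ge\ell^2$ and $|\Pi_{ij}|\le M^2\ell^{-2}\|b_i\|\|b_j\|$. Changing variables to $(Y_i,Y_j)$ gives
\[
\int|\varphi_i''\varphi_j''|\,|b_i\wedge b_j|\,d\phi\le v^2 .
\]
Hence
\[
\tau_\Omega(\mu)\le\frac{M^2v^2}{\ell^4}\sum_{i<j}\|b_i\|\|b_j\|\,|b_i\wedge b_j| .
\]
Now $\sum_{i<j}|b_i\wedge b_j|^2=\det(B^\top B)=1$, and $\sum_{i<j}\|b_i\|^2\|b_j\|^2\le2$. By Cauchy--Schwarz, the sum is at most $\sqrt2$.

For the two special cases, recall that $-0.1<\SiLU'<1.1$ and that $\SiLU''$ is integrable. In (i),
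\[
\varphi_k'(t)=1-\gamma+\gamma\SiLU'(W_{kk}t)\ge0.01,
\]
and its total variation is at most that of $\SiLU'$. So we may take $\ell=0.01$.

In (ii), we have $\SiLU'\ge1/2$ on $[0,\infty)$, and therefore
\[
g(\phi)\succeq\frac{\beta^2}4\sum_k\mathbf 1[Y_k(\phi)\ge0]\,b_k\otimes b_k ,
\]
where $b_k$ now denotes the original Gaussian rows. By the uniform law of large numbers for half-spaces and the symmetry of the coefficients, the sum divided by $D$ converges to $I/2$ uniformly in $\phi$. Also $B^\top B/D\to I$. With probability tending to one, the hypothesis thus holds for $\beta Y$ on the whole plane with $\ell=1/3$, for every $\beta>0$.
\end{proof}

\subsubsection*{A.1.7 Proof of Theorem~\ref{thm:depth}}

\begin{proof}
(i) The normal form is a linear image of $(u,v,\psi)$. Apply parts (b) and (d) of Lemma~\ref{lem:basic}.

(ii) The map is a gated block of width $L+2$, so Theorem~\ref{thm:main} gives the upper bound. For the lower bound, take $y_\ell=1$ and use gates $\sigma(\beta z_\ell)$ with independent Gaussian affine $z_\ell$. In Step 1 of Section~A.1.4, $J$ is then the identity on the first two coordinates and zero on the others. Every corner is regular and contributes $|\angle(w,w')-\pi/2|$. The expected sum is $\pi\binom L2$.

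(iii) Use the initial state $(u,v,0,\eta u,\eta v,1)$ with $(u,v)\in\Omega=(0,1)^2$ and $\eta>0$. No layer changes the last three coordinates. The stack is therefore an embedding, and the constant coordinate makes affine values and gates available. One layer can apply
\[
t\longmapsto t-2(t-b)\,\sigma\bigl(-2(t-b)\bigr)=b+(t-b)\tanh(t-b)
\]
to each of the first two coordinates. Choose $b$ to be the midpoint of their current range. The two open halves of that range are then mapped diffeomorphically onto one common interval. After $L-1$ such layers, $4^{L-1}$ disjoint open rectangles in $\Omega$ are each mapped diffeomorphically onto one square $(b,b+\varrho)^2$.

Let the last layer add $(h_1-b)\,\sigma((h_2-b)/\varrho)$ to the third coordinate. On each rectangle, the first three coordinates then parameterize a scaled copy of the graph of $u\sigma(v)$ over $(0,1)^2$. The Hessian determinant of $u\sigma(v)$ is $-\sigma'(v)^2<0$, so this graph has total curvature $c_0>0$. Letting $\eta\to0$ and applying Fatou's lemma, we obtain $\tau_\Omega\ge c_04^{L-1}/2$ for small $\eta>0$.

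Under $C^2_{\mathrm{loc}}$ convergence of metrics, $|K|\sqrt{\det g}$ converges pointwise. Fatou's lemma and Theorem~\ref{thm:main} give
\[
c_04^{L-1}/2\le C_{n,\varepsilon}D^{2+\varepsilon},
\]
which implies the stated bound on $D$.
\end{proof}

\end{document}
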